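# Regularity of fully nonlinear degenerate nonlocal equations: stable operators in uniformly convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for Bellman and Isaacs equations built from symmetric stable operators of order $2s\in(0,2)$ with constant coefficients. The spectral measures are arbitrary probability measures, so neither ellipticity nor invariance under rotations is assumed. The domain $D=\{\psi>0\}$ is smooth and uniformly convex, and the exterior datum $g$ has four bounded derivatives. For Isaacs equations with Lipschitz running costs, the solution $u$ is locally Lipschitz and $(u-g)/\psi^s\in C^{1/2}(\bar D)$; this exponent is optimal. For Bellman equations whose costs are also semiconcave, $u+N\psi^s$ is concave in $D$ for some constant $N$. For a single nondegenerate operator and smooth data, $(u-g)/\psi^s\in C^\infty(\bar D)$, however singular the spectral measure is. The last result answers a question of Ros-Oton and Valdinoci in smooth uniformly convex domains.

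## 1. Introduction

This paper develops first and second derivative estimates in a domain for degenerate Bellman equations driven by jumps. Our starting point is the work of Zhou [21] on controlled diffusions. Extending Krylov [12], he proved interior derivative estimates for equations with constant coefficients that are invariant under rotations. His method works even though the derivatives may blow up at the boundary. For jump processes this blow-up occurs already with smooth data.

Fix $s\in(0,1)$ and $d\ge2$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. For $e\in\mathbb S$ and a probability measure $\mu$ on $\mathbb S$, put
$$
\Delta_eu(x)=\mathrm{p.v.}\int_{\mathbb R}\frac{u(x+te)-u(x)}{|t|^{1+2s}}\,dt,\qquad L^\mu=\int_{\mathbb S}\Delta_e\,\mu(de).
$$
Up to a factor, these are the generators of all symmetric $2s$-stable processes, and $\mu$ is called the spectral measure. Given any family $L^{\alpha\beta}=L^{\mu^{\alpha\beta}}$, we consider
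$$
\sup_{\beta}\inf_{\alpha}\big[L^{\alpha\beta}u+f^{\alpha\beta}\big]=0\ \text{ in }D,\qquad u=g\ \text{ in }\mathbb R^d\setminus D. \tag{I}
$$
When $\beta$ takes only one value, (I) is a Bellman equation. Examples are the equation of the fractional convex envelope [8] and the fractional truncated Laplacians [3]. Solutions of the fractional Monge–Ampère equation [5] also satisfy an equation of this form.

Typically $u-g$ behaves like $\operatorname{dist}(\cdot,\partial D)^s$, so a direct comparison of $u$ with its translates gives only $C^s$ regularity. Moreover, a single jump reaches the boundary from any point. When the spectral measures are singular, the boundary singularity can therefore be felt in the interior.

For kernels comparable to that of the fractional Laplacian, there is an interior theory [6, 19], and the quotient $u/\operatorname{dist}^s$ is studied in [15]. Interior one-sided second derivative estimates are proved in [4, 17] for elliptic kernels that are regular away from the origin. For degenerate equations, semiconcavity is known in the whole space [5, 14]. It, or a nonlocal variant, is a hypothesis of the ellipticity theorems in [5, 7]. Hölder estimates for some degenerate Isaacs operators, with $s$ near $1$, are given in [2].

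The difficulty is present in the linear theory too. Let $g=0$. If $\mu$ has a smooth density and the domain and data are smooth, then $u/\operatorname{dist}^s$ is smooth up to the boundary [10]. For general nondegenerate $\mu$, it is of class $C^{s-\varepsilon}$ [16]. Ros-Oton and Valdinoci [18] proved that $u\in C^{1+3s-\varepsilon}_{\rm loc}$ in convex domains, and asked whether smooth data give smooth solutions.

Our results are as follows. Let $D=\{\psi>0\}$ with $\psi$ smooth and uniformly concave, and let $g\in C^4_b(\mathbb R^d)$.

- If the $f^{\alpha\beta}$ are uniformly bounded and Lipschitz, then (I) has a unique solution. It is locally Lipschitz in $D$, and $(u-g)/\psi^s\in C^{1/2}(\bar D)$.
- If in addition (I) is a Bellman equation with uniformly semiconcave costs, then $u+N\psi^s$ is concave in $D$.
- If (I) is linear and nondegenerate, and the data are smooth, then $(u-g)/\psi^s\in C^\infty(\bar D)$.

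In the first two results the constants do not depend on the spectral measures. They do depend on $s$. We also ask more of $D$ and $g$ than [21] does, so we do not recover the theorems of [21] as $s\to1$.

Several ideas come from earlier work. Passing to a closed manifold is due to Krylov [11], as are quasiderivatives (see [13]). The use of a boundary barrier together with an interior barrier, and the shape of the latter, follow [12, 21]. Lemma 4.2 is suggested by Gegenbauer's product formula and by the fact that Gegenbauer polynomials diagonalize the weighted fractional Laplacian on an interval (see [1]). Adding a squared gradient to a second derivative is Bernstein's device.

We write $u_{(\xi)}=u_{x^i}\xi^i$ and $u_{(\xi)(\eta)}=u_{x^ix^j}\xi^i\eta^j$. The constant $N$ may change from line to line, and $a\asymp b$ means $a/N\le b\le Na$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put $\chi_r(t)=\chi(t/r)$.

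## 2. Statement of main theorems

**Assumption 2.1.** $D=\{\psi>0\}$ is nonempty, $\psi\in C^\infty(\mathbb R^d)$, and $\psi_{(\xi)(\xi)}\le-2|\xi|^2$ everywhere.

Every bounded convex $C^\infty$ domain with positive principal curvatures can be described in this way.

**Assumption 2.2.** The indices $\alpha,\beta$ range over nonempty sets, and the $\mu^{\alpha\beta}$ are Borel probability measures on $\mathbb S$. The norms of $f^{\alpha\beta}$ in $C^{0,1}(\bar D)$ and of $g$ in $C^4_b(\mathbb R^d)$ are at most $K_0$.

Solutions are understood in the viscosity sense. A test function at $x\in D$ is a bounded Borel function $\phi$ which is $C^2$ near $x$ and satisfies $\phi(x)=u(x)$. A continuous function $u$, equal to $g$ outside $D$, is a solution if $\sup_\beta\inf_\alpha[L^{\alpha\beta}\phi+f^{\alpha\beta}](x)$ is nonnegative for all test functions $\phi\ge u$, and nonpositive for all test functions $\phi\le u$.

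**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, problem (I) has a unique solution. It has the form $u=g+\psi_+^sv$, where $|v|\le N$ and*
$$
|v(x)-v(x')|\le N\Big(|x-x'|+\big|\sqrt{\psi(x)}-\sqrt{\psi(x')}\big|\Big),\qquad x,x'\in\bar D. \tag{2.1}
$$
*In particular, $v\in C^{1/2}(\bar D)\cap C^{0,1}(\partial D)$, $u\in C^{0,1}_{\rm loc}(D)$, and a.e. in $D$*
$$
|u_{(\xi)}|\le N\big(|\xi|+\psi^{s-1}|\psi_{(\xi)}|\big),\qquad \xi\in\mathbb R^d. \tag{2.2}
$$
*Here $N=N(K_0,d,s,\psi)$.*

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, suppose that $\beta$ takes only one value and that each $f^\alpha-K_0|x|^2$ is concave in $D$. Then*
$$
u+N\psi^s\quad\text{is concave in }D.
$$
*Consequently, in the sense of distributions in $D$,*
$$
u_{(\xi)(\xi)}\le N\psi^{s-1}\Big(|\xi|^2+\frac{\psi_{(\xi)}^2}{\psi}\Big),\qquad \xi\in\mathbb R^d. \tag{2.3}
$$
*Here $N=N(K_0,d,s,\psi)$.*

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $\mu$ be a probability measure on $\mathbb S$ whose support spans $\mathbb R^d$. Let $f\in C^\infty(\bar D)$ and $g\in C_b^\infty(\mathbb R^d)$. Then the solution of $L^\mu u+f=0$ in $D$, $u=g$ outside $D$, satisfies*
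$$
(u-g)/\psi^s\in C^\infty(\bar D).
$$

**Remark 2.1.** The estimates are sharp. We use Getoor's identity [9]:
$$
\Delta\big[\big((b-t)(t-a)\big)_+^s\big]=-c_0,\qquad a<0<b,\quad c_0=\frac{\pi}{\sin\pi s}. \tag{2.4}
$$
Here and below, $\Delta[\varphi]=\mathrm{p.v.}\int(\varphi(t)-\varphi(0))|t|^{-1-2s}dt$. Take $d=2$, $\psi=1-|x|^2$, $g=0$ and the equation $\Delta_{e_1}u+f=0$.

- If $f=-c_0$, then $u=-\psi_+^s$. This attains the blow-up rates in (2.2) and (2.3).
- If $f=\min(x^2,-x^2)$, then $u=-|x^2|\psi_+^s/c_0$, which is not $C^1$ in $D$.
- If $f=\min(x^1,-x^1)$, then $u=\rho^{1+2s}U(x^1/\rho)$ by scaling. Here $\rho=(1-(x^2)^2)^{1/2}$, and $U$ solves the corresponding problem in $(-1,1)$, so $U(0)<0$. Thus $v=U(0)\sqrt\psi$ on $\{x^1=0\}$, and the exponent $1/2$ cannot be improved.

All three are Bellman equations with affine costs.

**Remark 2.2.** Convexity cannot simply be dropped. By [18, Theorem 1.3], there is a smooth nonconvex planar domain in which the solution for $\Delta_{e_1}+\Delta_{e_2}$, with constant $f$ and $g=0$, belongs to no $C^{3s+\varepsilon}_{\rm loc}$. For $s<1/3$ it is not even locally Lipschitz.

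**Remark 2.3.** Replacing $u$ by $-u$ gives the version of Theorem 2.2 with a supremum and semiconvex payoffs, as in [21]. In the fractional Monge–Ampère equation $\inf_{\det A=1}L_Au=f$ of [5], the spectral measures have masses $m_A$ bounded away from zero. Its solutions therefore solve $\inf_A(L_Au-f)/m_A=0$, which has the form (I).

## 3. Outline and strategy of the proof of Theorems 2.1–2.3

We regard $v$ as a function on the closed manifold
$$
\mathcal M=\{(x,y)\in\mathbb R^d\times\mathbb R^3:\ |y|^2=\psi(x)\}.
$$
A chord of $D$ lifts to a sphere in $\mathcal M$. In Section 4 we write the operator $v\mapsto\Delta_e(\psi_+^sv)$ exactly as a jump operator whose jumps are rotations of these spheres. Its coefficients are smooth and its discount factor is at least $c_0$.

In Section 5 we remove the smallest jumps and solve the resulting equation by iteration. It then suffices to find derivative bounds that one step of the iteration preserves.

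Differentiating the operator transports a tangent vector along each jump. There is some freedom in this transport, which is the analogue of choosing a quasiderivative. It is described in Section 6.

Since the discount factor is not large, we need a norm on tangent vectors whose growth it dominates. This is the task of Section 7. Near the boundary, the rotations over short chords are almost isometries, while long chords take the process quickly into the interior. In the interior we use translation, slightly corrected along the chord. The theorems are proved in Sections 8 and 9.

## 4. Lifting to a closed manifold

We use Whitney's theorem [20]: a smooth function which is even in a variable $\sigma$ is a smooth function of $\sigma^2$ and the other variables.

**Lemma 4.1.** *There are $m,q\in C^\infty(\bar D\times\mathbb S)$ with $q\ge1$ such that, for $\rho=(m^2+\psi/q)^{1/2}$,*
$$
\{t:x+te\in\bar D\}=[-m-\rho,\,-m+\rho].
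$$
*Along this chord $\rho$ is constant and $m(x+te,e)=m(x,e)+t$. If $\rho(x,e)=0$, then $x\in\partial D$, $e$ is tangent to $\partial D$, and*
$$
\psi_{(e)(\xi)}=-2q\,m_{(\xi)}\quad\text{for every tangent vector }\xi. \tag{4.1}
$$

*Proof.* The maximum $H(x,e)\ge0$ of $t\mapsto\psi(x+te)$ and the point where it is attained are smooth in $(x,e)$. By Taylor's formula, $\psi(x+te)=H-\sigma^2$, where $t\mapsto\sigma$ is an increasing diffeomorphism of $\mathbb R$ depending smoothly on $(x,e)$. The zeros $t_\pm$ correspond to $\sigma=\pm\sqrt H$.

Put $m=-(t_++t_-)/2$, and let $-q$ be the second divided difference of $\psi(x+te)$ at $t_-,t_+,0$. Then $q\ge1$ and $\psi(x)=-qt_-t_+$, so $\rho=(t_+-t_-)/2$. Both $m$ and $q$ are smooth functions of $(x,e,\sqrt H)$, even in the last variable. Hence they are smooth in $(x,e)$.

Finally, let $p=\psi/q=\rho^2-m^2$. Then $\psi_{(e)}=q_{(e)}p-2qm$. If $\rho=0$, then $m=p=0$, and $p_{(\xi)}=0$ for tangent $\xi$. Differentiation gives (4.1). ∎

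Points of $\mathcal M$ are denoted by $z=(x,y)$ and tangent vectors by $\Xi=(\xi,\eta)$, so that $\psi_{(\xi)}=2y\cdot\eta$. We give $\mathcal M$ the Riemannian metric
$$
\mathrm B_1(z,\Xi)=-\tfrac12\psi_{(\xi)(\xi)}+|\eta|^2 .
$$
The group $O(3)$ acts on $y$ by isometries. Hence $\mathcal M'=\mathcal M\cap\{y_3=0\}$ is totally geodesic. Functions on $\bar D$ are identified with $O(3)$-invariant functions on $\mathcal M$. By Whitney's theorem, such a function belongs to $C^\infty(\bar D)$ as soon as it is smooth on $\mathcal M'$.

Fix $e\in\mathbb S$. Given $z\in\mathcal M$, $\zeta\in\mathbb R$ and a unit vector $\omega\in\mathbb R^3$, put $Y=y/\sqrt q$ and $\vartheta=2\arctan(\zeta\sqrt q)$. Rotate $(m,Y)\in\mathbb R^4$ into
$$
m'=m\cos\vartheta+(\omega\cdot Y)\sin\vartheta,\qquad
Y'=Y+\big[(\omega\cdot Y)(\cos\vartheta-1)-m\sin\vartheta\big]\omega .
$$
Define
$$
t=m'-m,\quad x'=x+te,\quad q'=q(x',e),\quad \Psi z=(x',\sqrt{q'}\,Y'),\quad
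k=\Big(\frac{q'}q\Big)^s\frac{1+\zeta^2}{1+q\zeta^2}.
$$
Since $m'^2+|Y'|^2=\rho^2$, we have $\Psi z\in\mathcal M$.

The functions $\Psi,t,k$ are smooth in $(z,e,\omega,\arctan\zeta)$, up to $\arctan\zeta=\pm\pi/2$. Thus their derivatives of each order are bounded, and $k\asymp1$. At $\zeta=0$ we have $\Psi z=z$ and $k=1$. Also
$$
|t|\le N|\zeta|,\qquad t=2(\omega\cdot y)\zeta+O(\zeta^2). \tag{4.2}
$$

Let
$$
\nu(d\zeta\,d\omega)=C_s\frac{|\omega_3|^{2s-1}}{|\zeta|^{1+2s}(1+\zeta^2)}\,d\zeta\,d\omega,
$$
and let $\nu_\epsilon$ be its restriction to $\{|\zeta|>\epsilon\}$. The measure $\nu$ is even in $\zeta$, and $\int\zeta^2d\nu<\infty$. Hence, if $A$ vanishes at $\zeta=0$ and has two bounded derivatives in $\zeta$, then
$$
|A|\le N|\zeta|,\qquad \Big|\int A\,d\nu_\epsilon\Big|\le N\quad\text{uniformly in }\epsilon. \tag{4.3}
$$

**Lemma 4.2.** *The constant $C_s>0$ can be chosen so that, for every $z\in\mathcal M'$ with $x\in D$, the image of $k\nu$ under $(\zeta,\omega)\mapsto t$ is*
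$$
\psi_+^s(x+te)\,|t|^{-1-2s}\,dt .
$$

*Proof.* We omit factors depending only on $s$. Since $y_3=0$, the variable $a=\omega\cdot y/|y|$ has density $(1-a^2)^{s-1/2}$. In the variables $(\vartheta,a)$, the measure $q'^{-s}k\nu$ becomes
$$
|\cot(\vartheta/2)|^{1+2s}(1-a^2)^{s-1/2}\,d\vartheta\,da .
$$
By the symmetry $(\vartheta,a)\mapsto(-\vartheta,-a)$ we may take $0<\vartheta<\pi$. Put $T=m/\rho$, $T'=m'/\rho$ and $p=\cos\vartheta$. Then $T'=Tp+a\sqrt{(1-T^2)(1-p^2)}$, and
$$
1-a^2=\frac{(p_+-p)(p-p_-)}{(1-T^2)(1-p^2)},\qquad p_\pm=TT'\pm\sqrt{(1-T^2)(1-T'^2)} .
$$
So the density of $T'$ is
$$
(1-T^2)^{-s}\int_{p_-}^{p_+}\frac{[(p_+-p)(p-p_-)]^{s-1/2}}{(1-p)^{1+2s}}\,dp .
$$
By Euler's beta integral, the integral here is a constant multiple of
$$
(p_+-p_-)^{2s}\,[(1-p_+)(1-p_-)]^{-s-1/2}.
$$
Since $(1-p_+)(1-p_-)=(T-T')^2$, the density is $(1-T'^2)^s|T'-T|^{-1-2s}$. It remains to use $t=\rho(T'-T)$ and $\psi(x')=q'\rho^2(1-T'^2)$. ∎

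Short jumps will be negligible. More precisely, for $z\in\mathcal M'$,
$$
\Big|\int t\chi_r(t)\,k\,d\nu_\epsilon\Big|+\int\zeta^2\chi_r(t)\,d\nu\longrightarrow0\qquad(r\downarrow0), \tag{4.4}
$$
uniformly in $\epsilon$, $e$, and $x$ in a compact subset of $D$.

Indeed, $t\chi_r(t)$ is odd, uniformly Lipschitz and bounded by $2r$. Pairing $\zeta$ with $-\zeta$ and using (4.2) bounds the first term by $N\int\min(\zeta^2,r)\,d\nu$. For fixed $\zeta\ne0$, the condition $|t|\le2r$ confines $\omega\cdot y/|y|$ to an interval whose length tends to zero, uniformly in $x$ and $e$. Dominated convergence now applies to both terms.

Set $c_e=-\Delta_e\psi_+^s$ in $D$, and
$$
\mathcal L_e^\epsilon v(z)=\int\big(v(\Psi z)-v(z)\big)k\,d\nu_\epsilon-c_ev(z),\qquad z\in\mathcal M'.
$$
When $v$ is a function of $x$, so is $\mathcal L^\epsilon_ev$.

**Lemma 4.3.**

1. *If $v\in C(\bar D)$ is $C^2$ near $x_0\in D$, then $\mathcal L^\epsilon_ev\to\Delta_e(\psi_+^sv)$ as $\epsilon\downarrow0$, uniformly in $e$ and in $x$ near $x_0$.*
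2. *We have $c_e\ge c_0$. The function $c_e$ extends smoothly to $\bar D$, with bounds independent of $e$. Thus $\mathcal L_e^\epsilon$ preserves $C(\bar D)$ and $C^\infty(\bar D)$.*
3. *For $x\in D$, $|\Delta_e(\psi_+^sv)(x)|$ is at most $N$ times the $C^2$ norm of $v$ on the chord.*

*Proof.* Split the jump integral using $\chi_r(t)$ and $1-\chi_r(t)$. By (4.2) and (4.4), the first part tends to zero with $r$, uniformly in $\epsilon$. If $\epsilon\le r/N$, Lemma 4.2 shows that the second part is $\int(v(x+te)-v(x))\,\pi_r(dt)$, where
$$
\pi_r(dt)=(1-\chi_r(t))\,\psi_+^s(x+te)\,|t|^{-1-2s}dt. \tag{4.5}
$$
As $r\downarrow0$, this tends to $\Delta_e(\psi_+^sv)+c_ev$. This proves (1).

Since $\psi(x+te)\le\psi(x)+\psi_{(e)}(x)t-t^2$, identity (2.4) gives $c_e\ge c_0$. Applying (1) and (2.4) to $v=q^{-s}$, we obtain
$$
c_e=q^s\Big(c_0+\lim_{\epsilon\downarrow0}\int(q'^{-s}-q^{-s})k\,d\nu_\epsilon\Big).
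$$
After pairing $\zeta$ with $-\zeta$, the integrand and all its derivatives in $(z,e)$ are $O(\zeta^2)$. This proves (2). Assertion (3) follows from (1), (2) and (4.3). ∎

## 5. Reduction to derivative estimates

The functions $L^{\alpha\beta}g$ are bounded in $C_b^2(\mathbb R^d)$, and they are smooth if $g\in C_b^\infty$. We subtract $g$ from $u$ and multiply the equation by a constant. From now on,
$$
g=0,\qquad |f^{\alpha\beta}|\le c_0,\qquad \operatorname{Lip}f^{\alpha\beta}\le1. \tag{5.1}
$$
In the case of Theorem 2.2, we also arrange that $f^\alpha-|x|^2$ is concave.

**Lemma 5.1.** *Problem (I) has at most one solution.*

*Proof.* Let $u,\tilde u$ be solutions, let $\sigma>0$, and put $w=u-\sigma\psi_+^s$. Suppose that $\sup(w-\tilde u)>0$. Let $(x_j,\tilde x_j)$ maximize $w(x)-\tilde u(\tilde x)-j|x-\tilde x|^2$. Along a subsequence, both points converge to the same point of $D$.

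For all $h\in\mathbb R^d$,
$$
w(x_j+h)-w(x_j)\le\tilde u(\tilde x_j+h)-\tilde u(\tilde x_j).
$$
With $p=2j(x_j-\tilde x_j)$, the left side is at most $p\cdot h+j|h|^2$, and the right side is at least $p\cdot h-j|h|^2$. Replace the two increments by these polynomials for $|h|<r$, and add $\sigma\psi_+^s$ back to the first function. This produces test functions for $u$ and $\tilde u$. The viscosity inequalities give
$$
\sigma c_0\le Njr^{2-2s}+|x_j-\tilde x_j|.
$$
Letting $r\downarrow0$ and then $j\to\infty$ yields a contradiction. Hence $u\le\tilde u$, and equality follows by symmetry. ∎

By a *scheme* we mean the following data:

- a number $\epsilon>0$;
- probability measures $\mu_1,\dots,\mu_l$ on $\mathbb S$, and functions $f_1,\dots,f_l\in C^\infty(\bar D)$ obeying the bounds (5.1);
- a smooth function $F:\mathbb R^l\to\mathbb R$ with $F(0)=0$, whose partial derivatives satisfy $F_i\ge0$ and $\sum F_i=1$.

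Put $\mathcal L_i=\int\mathcal L_e^\epsilon\,\mu_i(de)$. Let $\Theta=\Theta(\epsilon)$ be an upper bound for $\int k\,d\nu_\epsilon+c_e$. For $0<\tau\le1/\Theta$ define
$$
\mathcal Tv=v+\tau F(\mathcal L_1v+f_1,\dots,\mathcal L_lv+f_l).
$$
The derivative of $\mathcal T$ is a positive operator on $C(\bar D)$ of norm at most $1-\tau c_0$. Also $|\mathcal T0|\le\tau c_0$. Hence the iterates $\mathcal T^j0$ are bounded by $1$ and converge uniformly to the unique fixed point of $\mathcal T$. The iterates are smooth, and the fixed point does not depend on $\tau$.

**Lemma 5.2.** *Suppose that the fixed points of all schemes with sufficiently small $\epsilon$ are uniformly Lipschitz on $\mathcal M$. Then (I) has a solution $\psi_+^sv$, and $v$ is a uniform limit of fixed points of schemes with $\epsilon\to0$.*

*In the case of Theorem 2.2, these schemes can be chosen with $F$ and all $f_i-|x|^2$ concave. In the case of Theorem 2.3, they can be chosen with $l=1$, $F(a)=a$ and $(\mu_1,f_1)=(\mu,f)$.*

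*Proof.* The pairs $(\mu,f)$ obeying the required bounds form a compact metric space, for weak convergence of $\mu$ and uniform convergence of $f$. Pairs with smooth $f$ are dense: compose $f$ with a homothety contracting $D$, and mollify.

Take a finite $1/j$-net of smooth pairs, and let $i(\alpha,\beta)$ be the index of a member nearest to $(\mu^{\alpha\beta},f^{\alpha\beta})$. Mollify the function $a\mapsto\sup_\beta\inf_\alpha a_{i(\alpha,\beta)}$ at scale $1/j$, and subtract its value at $0$. This gives an admissible $F$, which is concave in the Bellman case. In the case of Theorem 2.3 these approximations are not needed.

Take $\epsilon=1/j$ and let $v_j$ be the fixed point. Along a subsequence, $v_j\to v$ uniformly. Put $u=\psi_+^sv$.

Let $\phi\ge u$ be a test function at $x_0$. Decreasing $\phi$ by means of a cutoff, we may assume that $\phi=\psi_+^s\varphi$ with $\varphi\in C(\bar D)$. Put $\varphi_\sigma=\varphi+\sigma|x-x_0|^2$. Then $v_j-\varphi_\sigma$ has a maximum $a_j\to0$ at a point $x_j\to x_0$, and
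$$
\mathcal L_e^\epsilon v_j(x_j)\le\mathcal L_e^\epsilon\varphi_\sigma(x_j)+N|a_j|.
$$
Use the monotonicity of $F$, Lemma 4.3(1), and the continuity of $\Delta_e(\psi_+^s\varphi_\sigma)(x)$ in $(x,e)$ for $x$ near $x_0$. Letting $j\to\infty$ and then $\sigma\downarrow0$ gives the required inequality for $\phi$. Test functions from below are treated in the same way. ∎

## 6. Quasiderivatives and auxiliary estimates

For a smooth function $v$ on $\mathcal M$, let $\partial^nv(z,\Xi)$ be its $n$th derivative along the geodesic with initial data $(z,\Xi)$. Let $\|v\|_n$ be its norm in $C^n(\mathcal M)$. We shall use the standard inequalities
$$
\|v\|_n\le N\Big(\sup_{\mathrm B_1=1}|\partial^nv|+\|v\|_0\Big),\qquad \|v\|_{n-1}\le N\|v\|_n^{1-1/n}\|v\|_0^{1/n}. \tag{6.1}
$$

Call $(z,\Xi)$ *normalized* if
$$
x\in D,\qquad y=(\sqrt\psi,0,0),\qquad \eta_3=0,\qquad \mathrm B_1(z,\Xi)=1.
$$
An inequality between continuous $O(3)$-invariant functions on $T\mathcal M$, homogeneous of the same degree, need only be checked at normalized pairs. The *lift* of $(x,\xi)\in D\times\mathbb R^d$ is the pair with $y=(\sqrt\psi,0,0)$ and $\eta=(\psi_{(\xi)}/(2\sqrt\psi),0,0)$.

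Fix a normalized pair and $e\in\mathbb S$. We use two kinds of finite measures $\Pi$ on $T\mathcal M$, which we call *quasiderivative kernels*.

**First kind.** $\Pi$ is the image of $k\nu_\epsilon$ under $(\zeta,\omega)\mapsto(\Psi z,d\Psi\,\Xi)$.

**Second kind.** Let $r>0$ and $\epsilon\le r/N$. Let $Z(t)=\xi+b(t)e$ be a smooth vector field on the closed chord which is tangent to $\partial D$ at both ends. Then $\Pi$ is the sum of two measures:

- the image of $\chi_r(t)k\nu_\epsilon$ under $(\zeta,\omega)\mapsto(\Psi z,d\Psi\,\Xi)$;
- the image of the measure $\pi_r$ from (4.5) under the map taking $t$ to the lift of $(x+te,Z(t))$.

By Lemma 4.2, the two kinds have the same projection to $\bar D$. For a function $Q$ on $T\mathcal M$, put
$$
\mathcal A_\Pi Q=\int\big(Q(z',\Xi')-Q(z,\Xi)\big)\,\Pi(dz'\,d\Xi')-c_e(x)Q(z,\Xi).
$$
If $Q\le\tilde Q$ on $T\mathcal M$, then
$$
\mathcal A_\Pi Q\le\mathcal A_\Pi\tilde Q+\Theta\,(\tilde Q-Q)(z,\Xi). \tag{6.2}
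$$

Let $X_1,\dots,X_{d+3}$ be the Riemannian gradients of the ambient coordinate functions. They span $T\mathcal M$. We write $\nabla v=(X_iv)_i\in\mathbb R^{d+3}$. Its Euclidean length is $O(3)$-invariant when $v$ is. Given $n$, let $G$ be the vector of all derivatives $X_{i_1}\cdots X_{i_{n-1}}v$, so that $G=v$ for $n=1$ and $G=\nabla v$ for $n=2$. Put
$$
\mathcal E=\int|G(\Psi z)-G(z)|^2\,k\,d\nu_\epsilon .
$$

**Lemma 6.1.** *Let $v\in C^\infty(\bar D)$ and $n\ge1$. For a kernel of either kind,*
$$
\big|\partial^n(\mathcal L_e^\epsilon v)(z,\Xi)-\mathcal A_\Pi\partial^nv\big|\le N\big(\|v\|_{n-1}+\mathcal E^{1/2}\big). \tag{6.3}
$$
*For $n=2$ we also have*
$$
2\nabla v\cdot\nabla\mathcal L_e^\epsilon v\le\mathcal A_\Pi\big(|\nabla v|^2\mathrm B_1\big)-\mathcal E+N\|v\|_1\big(\|v\|_1+\mathcal E^{1/2}\big). \tag{6.4}
$$
*For the first kind, $N=N(n,d,s,\psi)$. For the second kind, $N$ also depends on $r$, on a lower bound for $\psi(x)$, and on bounds for $b$ and its derivatives. It never depends on $\epsilon$.*

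*Proof.* A prime denotes evaluation after the jump. Let $z(h)=(x(h),y(h))$ be the geodesic with initial data $(z,\Xi)$. It stays in $\mathcal M'$.

*Jumps transported by $\Psi$.* Let $\kappa$ be $k$ or $\chi_r(t)k$, according to the kind of kernel. Let $J$ be the vector of all derivatives $X_{i_1}\cdots X_{i_j}v$ with $0\le j<n$. The chain and product rules give
$$
\frac{d^n}{dh^n}\Big|_{h=0}\big[(v(\Psi z(h))-v(z(h)))\,\kappa\big]
=\big((\partial^nv)'-\partial^nv\big)\kappa+A\cdot J'-\tilde A\cdot J .
$$
The coefficients $A,\tilde A$ are independent of $v$ and have bounded derivatives. They can be chosen to vanish at $\zeta=0$, because there $\Psi z(h)$ is a geodesic and $\kappa\equiv1$.

Write the last two terms as $A\cdot(J'-J)+(A-\tilde A)\cdot J$. We have $|J'-J|\le|G'-G|+N|\zeta|\|v\|_{n-1}$. By (4.3) and the Cauchy–Schwarz inequality, the integral of these terms is $O(\|v\|_{n-1}+\mathcal E^{1/2})$. Differentiating $c_ev$ gives $c_e\partial^nv+O(\|v\|_{n-1})$. This proves (6.3) for the first kind.

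*The remaining jumps.* For the second kind we must also differentiate
$$
\int\big(v(x(h)+te)-v(x(h))\big)\,\psi_+^s(x(h)+te)\,\frac{1-\chi_r(t)}{|t|^{1+2s}}\,dt. \tag{6.5}
$$
Let $I_h$ be the parameter interval of the chord through $x(h)$. Let $S_h:I_0\to I_h$ be the increasing affine bijection, and put $b_0=\partial_hS_h|_{h=0}$. The tangency of $Z$ means that $b=b_0$ at the ends of $I_0$. Hence, for small $h$, the map $T_h=S_h+h(b-b_0)$ is a diffeomorphism of $I_0$ onto $I_h$.

Put $x(h,t)=x(h)+T_h(t)e$. The zeros of $\psi$ at the ends of the chord are simple, so
$$
\psi(x(h,t))=\psi(x+te)R(h,t),
$$
with $R$ smooth and $R(0,t)=1$. The curve
$$
h\mapsto\big(x(h,t),\sqrt{\psi(x+te)}\sqrt{R(h,t)},0,0\big)\in\mathcal M
$$
therefore has derivatives bounded uniformly in $t$. Its initial data are the lift of $(x+te,Z(t))$.

Change variables by $T_h$ in (6.5). The new density has bounded derivatives in $h$. So the $n$th derivative of (6.5) is $\int((\partial^nv)'-\partial^nv)\,d\pi_r+O(\|v\|_{n-1})$, and (6.3) follows.

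*Proof of (6.4).* Now $G=\nabla v$. The vector $\Xi_0=\sum G^i(z)X_i(z)$ is tangent to $\mathcal M'$, by the symmetry $y_3\mapsto-y_3$. Moreover,
$$
G\cdot\nabla\mathcal L^\epsilon_ev=\partial^1(\mathcal L_e^\epsilon v)(z,\Xi_0).
$$
Apply (6.3) to the right side, with $n=1$ and the kernel of the first kind. The error is $O(\|v\|_1^2)$.

We can write $d\Psi X_i(z)=X_i(z')+\sum_jA_{ij}X_j(z')$ with $A_{ij}$ vanishing at $\zeta=0$. Thus $\partial^1v(z',d\Psi\,\Xi_0)=G\cdot G'+G\cdot AG'$. The last term is estimated by (4.3) as before. Up to the error allowed in (6.4), we obtain
$$
2G\cdot\nabla\mathcal L_e^\epsilon v=2\int G\cdot(G'-G)\,k\,d\nu_\epsilon=\int\big(|G'|^2-|G|^2\big)\,d\Pi-\mathcal E .
$$
Here $\Pi$ may be of either kind, because $|G|$ depends only on $x$.

It remains to bound $\int|G'|^2(\mathrm B_1'-1)\,d\Pi$. The part coming from $\pi_r$ is $O(\|v\|_1^2)$. For the other part, use (4.3) with $A=(\mathrm B_1'-1)\kappa$, together with $\big||G'|^2-|G|^2\big|\le N\|v\|_1|G'-G|$. ∎

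## 7. Construction of barriers and quasiderivatives

The boundary barrier is $\mathrm B_1$. For $K\ge1$ and $0<\gamma\le s/2$, the interior barrier is
$$
\mathrm B_2(z,\Xi)=\psi^{-\gamma}\big(K|\xi|^2+|\eta|^2\big).
$$
Its value at the lift of $(x,\xi)$ is
$$
\mathrm b(x,\xi)=\psi^{-\gamma}\Big(K|\xi|^2+\frac{\psi_{(\xi)}^2}{4\psi}\Big).
$$
At a normalized pair, $\mathrm B_2=\mathrm b+\psi^{-\gamma}\eta_2^2$. Below, functions on a chord are extended by zero before $\Delta[\,\cdot\,]$ is applied.

**Lemma 7.1.** *The constants $K$ and $\gamma$ can be chosen so that the following holds. For all $x\in D$, $e\in\mathbb S$ and $\xi\in\mathbb R^d$, there is a smooth field $Z_0(t)\in\xi+\mathbb Re$ on the chord with*
$$
\Delta\big[\psi^s(x+te)\,\mathrm b(x+te,Z_0(t))\big]\le-\psi^{-\gamma}(x)|\xi|^2. \tag{7.1}
$$
*It equals $\xi$ near $t=0$ and wherever $\psi(x+te)\le\psi(x)/2$. For $x$ in a compact subset of $D$ and $|\xi|\le1$, the neighborhood of $0$ and the bounds on $Z_0$ and its derivatives are uniform.*

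*Proof.* By homogeneity let $|\xi|=1$. In this proof $N$ does not depend on $K$ or $\gamma$. Put
$$
\varphi(t)=\psi(x+te),\qquad a(t)=\psi_{(\xi)}(x+te),\qquad P=\varphi(0),\qquad a_0=a(0).
$$
Reversing $t$ if necessary, assume that the maximum point $t_0$ of $\varphi$ satisfies $t_0\le0$. Write the chord as $[t_-,\ell]$.

On the chord $-\varphi''\asymp1$, so $t_0-t_-\asymp\ell-t_0\asymp\rho$. It follows that
$$
P\asymp\ell\rho,\qquad \ell\le2\rho,\qquad |\varphi'|\le N\rho,\qquad |\varphi'|\asymp\rho\ \text{ on }[\ell/4,\ell].
$$
In particular,
$$
P^{s-1}\ell^{2-2s}+P^{s-1}\ell\rho^{1-2s}\le N. \tag{7.2}
$$
We also have $|a(t)-a_0|\le N|t|$. Set $E=P^{s-1}\ell^{-2s}a_0^2$. The first three steps concern the constant field $\xi$.

*Step 1.* By the concavity of $\theta\mapsto\theta^{1-\gamma/s}$ and the bound $c_e\ge c_0$,
$$
\Delta[\varphi^{s-\gamma}]\le(1-\gamma/s)P^{-\gamma}\Delta[\varphi^s]\le-\tfrac12c_0P^{-\gamma}. \tag{7.3}
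$$

*Step 2.* Let $p=(\ell-t)(t-t_-)$, so that $\varphi=qp$. Differentiating (2.4) with respect to the endpoints shows that $\Delta[p^{s-1}l]=0$ for every affine function $l$.

By interpolation at the endpoints, $q^{s-1}a^2=l+pv_0$, where $l$ is affine and $-v_0$ is a second divided difference of $q^{s-1}a^2$. Thus $v_0$ is bounded in $C^2$, uniformly over all chords. Lemma 4.3(3) gives
$$
\Delta[\varphi^{s-1}a^2]=\Delta[\varphi^sq^{-s}v_0]\le N. \tag{7.4}
$$

*Step 3.* Put $j(\theta)=(\theta^{-\gamma}-1)\theta^{s-1}$. Then
$$
P^\gamma\varphi^{s-1-\gamma}a^2=\varphi^{s-1}a^2+P^{s-1}j(\varphi/P)\,a^2 .
$$
We estimate $\Delta$ of the last term. Fix a small $c>0$ such that $|\varphi/P-1|\le1/2$ for $|t|\le c\ell$. On this interval, $j(\varphi/P)$ is a linear function with slope $O(\gamma/\ell)$, up to an error $O(\gamma t^2/\ell^2)$. Also $|a^2-a_0^2|\le N(a_0^2+\ell^2)|t|/\ell$. So this interval contributes at most
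$$
N\gamma P^{s-1}\ell^{-2s}(a_0^2+\ell^2)\le N\gamma E+N .
$$

For $|t|>c\ell$, the integrand is positive only where $\varphi<P$. The set $\{0<\varphi<\theta P\}$ has length at most $N\theta\ell$, and $j$ decreases on $(0,1)$. Hence
$$
\int_{t_-}^{\ell}j_+(\varphi/P)\,dt\le N\ell\int_0^1j\,d\theta\le N\gamma\ell .
$$
On this part of the chord,
$$
a^2|t|^{-1-2s}\le N\big(a_0^2\ell^{-1-2s}+\ell^{1-2s}+\rho^{1-2s}\big).
$$
Using (7.2) and (7.4), we conclude that
$$
\Delta[\varphi^{s-1-\gamma}a^2]\le P^{-\gamma}(N\gamma E+N). \tag{7.5}
$$

*Step 4.* We now correct the field to absorb $N\gamma E$. Fix a nonzero smooth function $\varpi$, supported in $(1/4,1/2)$, with $0\le\varpi\le1$. Put
$$
Z_0(t)=\xi-K^{-2}\varpi(t/\ell)\frac{a(t)}{\varphi'(t)}\,e .
$$
Then $\psi_{(Z_0)}=(1-K^{-2}\varpi)a$. On the support of the correction, $P/2<\varphi\le P$. For large $K$, replacing $\xi$ by $Z_0$ increases $K|\xi|^2+\psi_{(\xi)}^2/(4\psi)$ by at most
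$$
\frac{\varpi}{K^2}\Big(\frac{NK|a|}{\rho}+\frac{Na^2}{KP}-\frac{a^2}{4P}\Big)
\le\frac{\varpi}{K^2}\Big(\frac{NK^2P}{\rho^2}-\frac{a^2}{8P}\Big)
\le\frac{\varpi}{P}\Big(N\ell^2-\frac{a_0^2}{16K^2}\Big).
$$
Multiply by $\varphi^{s-\gamma}t^{-1-2s}$ and integrate. By (7.2), the result is at most $P^{-\gamma}(N-E/(NK^2))$.

Together with (7.3) and (7.5), this bounds the left side of (7.1) by
$$
P^{-\gamma}\Big(-\frac{c_0K}2+N+N\gamma E-\frac{E}{NK^2}\Big).
$$
Choose first $K$ large and then $\gamma$ small. ∎

We join the two barriers by setting
$$
W=\min(\Lambda\mathrm B_1,\mathrm B_2)^{n/2}, \tag{7.6}
$$
where the minimum is $\Lambda\mathrm B_1$ over $\partial D$. This function is continuous and $O(3)$-invariant, and $W\asymp\mathrm B_1^{n/2}$.

**Lemma 7.2.** *Fix $n,K,\gamma$. If $\Lambda$ is large and $\epsilon\le\epsilon_0(\Lambda)$, then at every normalized pair with $\Lambda\mathrm B_1\le\mathrm B_2$, and for every $e$, the kernel of the first kind satisfies*
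$$
\mathcal A_\Pi W\le-\tfrac12c_0\Lambda^{n/2}.
$$

*Proof.* In this proof $N$ does not depend on $\Lambda$. Choose $N_1$ with $\mathrm B_2\le N_1\psi^{-\gamma}\mathrm B_1$, and put $\lambda=(2N_1/\Lambda)^{1/\gamma}$. Then $\psi(x)\le\lambda/2$, while $\mathrm B_2\le\Lambda\mathrm B_1/2$ wherever $\psi\ge\lambda$. Therefore
$$
\Lambda^{-n/2}\mathcal A_\Pi W\le\int\big((\mathrm B_1')^{n/2}-1\big)k\,d\nu_\epsilon-c_0-(1-2^{-n/2})\int_{\{\psi(x')\ge\lambda\}}(\mathrm B_1')^{n/2}k\,d\nu_\epsilon . \tag{7.7}
$$

*Short chords.* Consider first a point of $\mathcal M$ at which $\rho=0$. It is fixed by $\Psi$. Since $(m,Y)=0$, the differential $d\Psi$ rotates the vector $(m_{(\xi)},\eta/\sqrt q)$ and leaves $\xi^\perp=\xi-m_{(\xi)}e$ unchanged. By (4.1),
$$
\mathrm B_1=-\tfrac12\psi_{(\xi^\perp)(\xi^\perp)}+q\,m_{(\xi)}^2+|\eta|^2 .
$$
So $d\Psi$ is an isometry at this point, for all $\zeta$ and $\omega$.

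Let $A(\zeta)=((\mathrm B_1')^{n/2}-1)k$. Then $|A(\zeta)+A(-\zeta)|\le N\zeta^2$. Consequently $\int|A(\zeta)+A(-\zeta)|\,d\nu$ is continuous on the compact set of triples $(z,\Xi,e)$ with $\mathrm B_1=1$. It vanishes where $\rho=0$. Hence the first integral in (7.7) is always at most $N$, and it is at most $c_0/2$ if $\rho\le\rho_0$. Here $\rho_0>0$ is independent of $\Lambda$ and $\epsilon$. This proves the lemma when $\rho\le\rho_0$.

*Long chords.* Let $\rho>\rho_0$. For $t$ between $0$ and $-m$ we have $\psi(x+te)\ge\rho|t|$. Also $m^2\ge\rho_0^2-\lambda$. So, for small $\lambda$, the jumps towards the midpoint with $\lambda/\rho_0\le|t|\le2\lambda/\rho_0$ land in $\{\psi\ge\lambda\}$.

By Lemma 4.2 these jumps have mass at least $\lambda^{-s}/N$. By (4.2), none of them is removed by the truncation when $\epsilon$ is small. The jumps with $\mathrm B_1'<1/2$ satisfy $|\zeta|\ge1/N$, so they have mass at most $N$. Thus the last integral in (7.7) is at least $\lambda^{-s}/N-N$. It remains to take $\Lambda$ large. ∎

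**Lemma 7.3.** *Let $n\ge1$. If $n\ge3$, fix a probability measure $\mu$ whose support spans $\mathbb R^d$. There are $c_1,\epsilon_0>0$ and a continuous $O(3)$-invariant function $W\asymp\mathrm B_1^{n/2}$, homogeneous of degree $n$ in $\Xi$, with the following property. For $\epsilon\le\epsilon_0$, every normalized pair and every $e$, there is a kernel $\Pi$ such that*
$$
\mathcal A_\Pi W\le\Gamma(z,\Xi,e).
$$
*Here $\Gamma=-c_1$ if $n\le2$. If $n\ge3$, then $\Gamma$ is continuous in $e$ and $\int\Gamma\,\mu(de)\le-c_1$. Lemma 6.1 holds for all these kernels with one constant $N$.*

*Proof.* For $n=2$, take $K,\gamma$ from Lemma 7.1. For $n\ge3$, take $K=1$ and $\gamma=s/n$. In both cases define $W$ by (7.6), with $\Lambda$ from Lemma 7.2. The case $n=1$ is treated at the end.

By Lemma 7.2, only pairs with $\mathrm B_2<\Lambda\mathrm B_1$ remain. For these, $\psi(x)\ge\lambda_1$ with a fixed $\lambda_1>0$. All estimates below are uniform over such pairs and over $e$.

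We use kernels of the second kind. Given a field $Z_0\in\xi+\mathbb Re$ which is constant near $t=0$, and given $\sigma\le\lambda_1/4$, put
$$
Z=Z_0-\chi_\sigma(\psi)\frac{\psi_{(Z_0)}}{\psi_{(e)}}\,e, \tag{7.8}
$$
where $\psi$ and its derivatives are evaluated at $x+te$. By concavity, $|\psi_{(e)}|\ge\lambda_1/(2\operatorname{diam}D)$ on the support of the correction. Thus $Z$ is smooth, and $\psi_{(Z)}=0$ near both ends of the chord.

We have $W\le\mathrm B_2^{n/2}$, with equality at $(z,\Xi)$. So it suffices to estimate $\mathcal A_\Pi\mathrm B_2^{n/2}$.

The vector field $\partial_\zeta\Psi|_{\zeta=0}$ is linear in $\omega$. Hence, for small $r$ and $|t|\le2r$, the increment of $\mathrm B_2^{n/2}$ under $(\Psi,d\Psi)$ is $\zeta\,l\cdot\omega+O(\zeta^2)$, for a bounded vector $l\in\mathbb R^3$. At our point, $t$ and $k$ depend on $\omega$ only through $\omega_1$. The terms containing $\omega_2$ and $\omega_3$ therefore integrate to zero. By (4.2), $\zeta\omega_1=t/(2\sqrt\psi)+O(\zeta^2)$. Now (4.4) shows that the first part of $\Pi$ contributes $o(1)$ as $r\downarrow0$, uniformly in $\epsilon$.

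For the second part, put
$$
w(t)=\mathrm b(x+te,Z(t))^{n/2},\qquad \delta=\mathrm B_2(z,\Xi)^{n/2}-w(0).
$$
As $r\downarrow0$, the expression $\int(w(t)-w(0))\,\pi_r(dt)-c_ew(0)$ tends to $\Delta[\psi^sw]$. The mass of $\pi_r$ is at least $r^{-2s}/N$. Therefore, provided $\delta\ge0$,
$$
\mathcal A_\Pi W\le\Delta[\psi^sw]-\delta r^{-2s}/N+o(1). \tag{7.9}
$$

*The case $n=2$.* Take $Z_0$ from Lemma 7.1. Then $\delta=\psi^{-\gamma}\eta_2^2$. The correction (7.8) changes the left side of (7.1) by $O(\sigma^{s-\gamma})$, since both integrands are $O(\psi^{s-1-\gamma})$ on its support. For small $r$, (7.9) gives
$$
\mathcal A_\Pi W\le-\psi^{-\gamma}(|\xi|^2+\eta_2^2)+N\sigma^{s-\gamma}+o(1).
$$
Since $\mathrm B_1=1$ and $\psi\ge\lambda_1$, the quantity $|\xi|^2+\eta_2^2$ is bounded away from zero. Choose $\sigma$, then $r$, and then $\epsilon_0$ sufficiently small.

*The case $n\ge3$.* Let $Z_0$ be the constant vector minimizing the positive definite form $\mathrm b(x,\cdot)$ on $\xi+\mathbb Re$, and take $\sigma=\lambda_1/4$. Then $\Delta[\psi^sw]\le N$, and $\delta\ge0$ is continuous in $(z,\Xi,e)$.

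Suppose that $\int\delta\,\mu(de)=0$. Then $\eta_2=0$, and $\xi$ is orthogonal to the support of $\mu$ with respect to $\mathrm b(x,\cdot)$. This forces $\Xi=0$, which is impossible. By compactness, $\int\delta\,\mu(de)\ge1/N$ for all normalized pairs with $\psi\ge\lambda_1$. By (7.9), we may take $\Gamma=N-\delta r^{-2s}/N$ with $r$ small.

*The case $n=1$.* Use the kernels and the square root of the barrier constructed for $n=2$. By the concavity of the square root and $c_e\ge0$,
$$
\mathcal A_\Pi\sqrt W\le\frac{\mathcal A_\Pi W}{2\sqrt W}.
$$

In each case $r$, $\sigma$ and $\lambda_1$ are now fixed, and the fields $Z$ have uniformly bounded derivatives. This gives the last assertion. ∎

## 8. Proof of Theorems 2.1 and 2.3

Let $W$ be given by Lemma 7.3. We treat two cases together: $n=1$ with an arbitrary scheme, and $n\ge3$ with the linear scheme of Lemma 5.2. In both cases,
$$
\partial^n\mathcal Tv=\partial^nv+\tau\sum_iF_i\,\partial^n(\mathcal L_iv+f_i).
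$$
We claim that there is $M\ge1$, independent of $\epsilon\le\epsilon_0$, such that $\mathcal T$ preserves the set of smooth functions satisfying
$$
|v|\le1,\qquad|\partial^nv|\le MW. \tag{8.1}
$$

Let $v$ satisfy (8.1). By (6.1), $\|v\|_n\le NM$ and $\|v\|_{n-1}\le NM^{1-1/n}$. Hence
$$
\mathcal E\le NM^2\int\min(\zeta^2,M^{-2/n})\,d\nu=o(M^2)\qquad(M\to\infty).
$$
At a normalized pair, (6.2), (6.3) and Lemma 7.3 give
$$
\pm\partial^n\mathcal L_e^\epsilon v\le M\Gamma+\Theta(MW\mp\partial^nv)+o(M).
$$
Integrate in $e$. For large $M$, the term $-c_1M$ absorbs both $o(M)$ and $|\partial^nf_i|$. Since $\tau\Theta\le1$,
$$
\pm\partial^n\mathcal Tv\le\pm\partial^nv+\tau\Theta(MW\mp\partial^nv)\le MW .
$$
This proves the claim. In particular, all iterates $\mathcal T^j0$ satisfy (8.1).

*Proof of Theorem 2.1.* For $n=1$, the constant $M$ depends only on $d$, $s$ and $\psi$. The fixed points of all schemes with $\epsilon\le\epsilon_0$ are therefore uniformly Lipschitz on $\mathcal M$. By Lemmas 5.1 and 5.2, problem (I) has a unique solution $\psi_+^sv$, and $v$ is bounded and Lipschitz on $\mathcal M$.

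The Riemannian distance on $\mathcal M$ is comparable to the ambient distance. This gives (2.1). Hence $|v_{(\xi)}|\le N(|\xi|+|\psi_{(\xi)}|/\sqrt\psi)$ a.e., and (2.2) follows by the product rule. ∎

*Proof of Theorem 2.3.* By Lemma 5.2, (8.1) and (6.1), for each $n\ge3$ the function $v$ is a uniform limit of functions bounded in $C^n(\mathcal M)$. Hence $v\in C^\infty(\mathcal M)$. Whitney's theorem gives $v\in C^\infty(\bar D)$. ∎

## 9. Proof of Theorem 2.2

Here only a one-sided bound on second derivatives is available, so $\mathcal E$ cannot be estimated by interpolation. We absorb it using the negative term in (6.4).

Consider a scheme with $\epsilon\le\epsilon_0$ in which $F$ and all $f_i-|x|^2$ are concave. Then $\partial^2f_i\le N\mathrm B_1$, by (5.1) and the chain rule. Let $W$ be the barrier of Lemma 7.3 for $n=2$. For $M\ge1$ put
$$
Q[v]=\partial^2v+M^{-1/2}|\nabla v|^2\,\mathrm B_1 .
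$$
We claim that, for large $M=M(d,s,\psi)$ and small $\tau$, the map $\mathcal T$ preserves the set of smooth functions satisfying
$$
|v|\le1,\qquad Q[v]\le MW. \tag{9.1}
$$

Let $v$ satisfy (9.1). Along every unit speed geodesic, $v$ is bounded by $1$ and its second derivative is at most $NM$. Taylor's formula with step $\pm M^{-1/2}$ gives
$$
\|v\|_1\le N\sqrt M. \tag{9.2}
$$
Fix a normalized pair. Add (6.3) and $M^{-1/2}$ times (6.4), and then use (9.2), (6.2) and Lemma 7.3. We obtain
$$
\begin{aligned}
\partial^2\mathcal L^\epsilon_ev+2M^{-1/2}\nabla v\cdot\nabla\mathcal L^\epsilon_ev
&\le\mathcal A_\Pi Q[v]-M^{-1/2}\mathcal E+N\mathcal E^{1/2}+N\sqrt M\\
&\le-c_1M+\Theta(MW-Q[v])+N\sqrt M .
\end{aligned}
$$

Write $\mathcal Tv=v+\tau H$. By the chain rule and the concavity of $F$,
$$
\nabla H=\sum_iF_i\,\nabla(\mathcal L_iv+f_i),\qquad \partial^2H\le\sum_iF_i\,\partial^2(\mathcal L_iv+f_i).
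$$
Since $\nu_\epsilon$ is finite, (9.2) gives $|\nabla H|^2\le N_\epsilon M$, where $N_\epsilon$ may depend on $\epsilon$. Consequently,
$$
Q[\mathcal Tv]\le Q[v]+\tau\Theta(MW-Q[v])+\tau\big(-c_1M+N\sqrt M+\tau N_\epsilon\sqrt M\big).
$$
Choose $M$ with $c_1\sqrt M\ge N+1$, and then $\tau\le\min(1/\Theta,1/N_\epsilon)$. The right side is at most $MW$, which proves the claim.

Now $M$ is fixed. By Lemma 5.2, the quotient $u/\psi^s$ is a uniform limit of smooth functions $v$ satisfying
$$
\|v\|_1\le N,\qquad\partial^2v\le N\mathrm B_1 .
$$
It remains to translate these bounds back to $D$. Put $S=|\xi|^2+\psi_{(\xi)}^2/\psi$. The curve
$$
z(h)=\big(x+h\xi,\sqrt{\psi(x+h\xi)},0,0\big)
$$
satisfies $|\dot z(0)|^2\le NS$ and $|\ddot z(0)|\le NS/\sqrt\psi$. Hence $|v_{(\xi)}|\le N\sqrt S$ and $v_{(\xi)(\xi)}\le NS/\sqrt\psi$. By the product rule,
$$
(\psi^sv)_{(\xi)(\xi)}\le N\psi^{s-1}S .
$$
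On the other hand, Assumption 2.1 gives
$$
(\psi^s)_{(\xi)(\xi)}=s\psi^{s-1}\psi_{(\xi)(\xi)}-s(1-s)\psi^{s-2}\psi_{(\xi)}^2\le-s(1-s)\psi^{s-1}S .
$$
So $\psi^sv+N\psi^s$ is concave in $D$ for large $N$, and this property passes to uniform limits. Finally, $g$ has bounded second derivatives and $\psi^s$ is uniformly concave in $D$, so restoring $g$ only changes $N$. This proves that $u+N\psi^s$ is concave, and (2.3) follows. ∎
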